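# Separable Controls for Maxwell's Equations and a Rank Threshold for Cloaking Enclosed Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study source cloaking for Maxwell's equations on a finite horizon $T$ when the control must be a sum of $r$ products $a(t)u(x)$. We first allow bounded measurable material tensors and any nonconducting control region disjoint from the observation region. In this setting one product is enough: controls $t^nu(x)$ approximate the observed field of every control. What depends on $r$ is the cost. Suppose that the control region encloses the source region, that both lie in a ball of vacuum with unit light speed, and that the field is observed all around this ball. Let $\ell$ be the least length in which a line through the source region meets the control region, and assume that closing the control region does not change $\ell$. We prove that the worst-case optimal value changes its behavior at $r=2T/\ell+O(1)$. For sources with $s\ge2$ time derivatives and control penalty $\alpha$, it is of exact order $|\log\alpha|^{-2s}$ below this threshold, and it is bounded by a positive power of $\alpha$ above it.

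## 1 Introduction

Active shielding hides a radiating device by driving auxiliary currents that cancel its field. A control $a(t)u(x)$ feeds one waveform into one fixed current distribution. The number of such products in a control, its *rank*, therefore counts the independent signals that a cloak must generate.

Antil, Owusu-Agyemang, Khandelwal, Adriazola, and Ridzal [1] formulate source cloaking as an optimal control problem for the system

$$
\begin{cases}
\varepsilon\,\partial_tE-\operatorname{curl}(\mu^{-1}B)+\sigma E=f+\mathbf 1_\omega\operatorname{curl}z&\text{in }\Omega\times(0,T),\\
\partial_tB+\operatorname{curl}E=0&\text{in }\Omega\times(0,T),\\
E\times\nu=0&\text{on }\partial\Omega\times(0,T).
\end{cases}\tag{1}
$$

We take zero initial data. The source $f$ acts in a region $\Sigma$, the control $z$ acts in $\omega$, and the field is observed in $\mathcal O$. With a single penalty parameter $\alpha$, the objective is

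$$
\mathcal J_\alpha(f,z)=\frac12\int_0^T\!\!\int_{\mathcal O}\big(\varepsilon E\cdot E+\mu^{-1}B\cdot B\big)\,dx\,dt+\frac\alpha2\|z\|_Z^2,\qquad Z=L^2(0,T;H(\operatorname{curl};\omega)).
$$

Bommer and Yousept [3] had earlier controlled Maxwell's equations with separable currents. That restriction is dropped in [1], on the evidence of a one-dimensional computation in which a separable control cloaks poorly. We ask what lies between the two formulations: *how many separable terms does cloaking require?*

Let $\mathcal V_r(\alpha)$ be the optimal value over controls of rank at most $r$, in the worst case over sources in a unit ball with $s\ge2$ time derivatives. Both factors of each product may depend on the source.

**Main contributions.** We prove three results.

First, suppose that $\omega$ is nonconducting and disjoint from $\mathcal O$. Then the fields of the controls $t^nu(x)$ are dense among the observed fields of all currents in $\omega$ (Theorem 1). This holds for $L^\infty$ material tensors, so separability does not limit what can be approximately cloaked.

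Second, suppose that $\Sigma$ and $\omega$ lie in a ball of vacuum surrounded by $\mathcal O$, and that $\omega$ encloses $\Sigma$. Then $\mathcal V_1(\alpha)\le C|\log\alpha|^{-2s}$, and a rank proportional to $T+1$ gives exact cloaking (Theorem 2).

Third, in the same geometry we locate the transition between these regimes (Theorems 3–5). Let $\ell$ be the least length in which a line through $\overline\Sigma$ meets $\omega$, and assume that $\overline\omega$ gives the same number. There is a constant $C_0$, independent of $T$, such that

$$
\begin{aligned}
\mathcal V_r(\alpha)&\asymp|\log\alpha|^{-2s}&&\text{if }\ 1\le r\le 2T/\ell-C_0,\\
\mathcal V_r(\alpha)&\le C\alpha^{\vartheta}\ \text{ for some }\vartheta>0&&\text{if }\ r\ge 2T/\ell+C_0.
\end{aligned}
$$

Below the threshold, additional waveforms improve only the constants. At the threshold, the control norm needed for a given accuracy drops from exponential to polynomial.

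**Relation to prior work.** The closest works are [1] and [3], neither of which studies the dependence on rank. Exact cancellation by unrestricted surrounding currents is classical; see Miller [12]. Cloaking by a few separated devices, designed frequency by frequency, is due to Guevara Vasquez, Milton, and Onofrei [6]. Trélat and Zuazua [13] compare actuator ranks and horizons for terminal control of finite-dimensional systems. Ammari and Sini [2] describe the acoustic states reachable with finitely many fixed monopoles. Here the spatial profiles are free, the state is infinite-dimensional, and the field is tracked at all times.

An exponential cost of approximate control is known for waves when a ray misses the control region [10, 11]. In our threshold theorem every ray from the source crosses the control region, and the exponential cost is caused by the rank constraint alone. We have found no earlier version of the density theorem or of the threshold.

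Several tools are borrowed: nonradiating currents [5], functional calculus by finite propagation speed [4], Ehrenpreis cutoffs [7, §1.4], impulsive controls [8], and Landau's count of time- and band-limited functions [9].

**Organization.** Section 2 fixes the setting. Section 3 treats a single separable control, and Section 4 specializes to enclosing control regions. The threshold is proved in Section 5 and evaluated for some geometries in Section 6. Appendix A contains two auxiliary lemmas.

## 2 Background and preliminaries

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, and let $\Sigma,\omega,\mathcal O$ be nonempty open subsets. Open balls are written $\mathbb B(x,\rho)$, and $\mathbb B_R=\mathbb B(0,R)$. The first assumption below is always in force. The other two are invoked when needed.

**Assumption 1.** The tensors $\varepsilon,\mu,\sigma\in L^\infty(\Omega)^{3\times3}$ are symmetric, with $\varepsilon\ge\varepsilon_0>0$, $\mu\ge\mu_0>0$, and $\sigma\ge0$. Moreover, $\sigma=0$ in $\omega$ and $\omega\cap\mathcal O=\emptyset$.

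**Assumption 2 (vacuum ball).** There are $R<R'$ with $\mathbb B_{R'}\subset\Omega$ such that $\varepsilon=\mu=I$ and $\sigma=0$ in $\mathbb B_{R'}$, and
$$
\overline\Sigma\cup\overline\omega\subset\mathbb B_R,\qquad \mathbb B_{R'}\setminus\overline{\mathbb B_R}\subset\mathcal O\subset\Omega\setminus\mathbb B_R .
$$

**Assumption 3 (enclosure).** Some $\zeta\in C_c^\infty(\mathbb B_R)$ equals $1$ near $\overline\Sigma$ and satisfies $\operatorname{supp}\nabla\zeta\subset\omega$.

**Definition 1 (rank, value, and chord length).** Let $Z_r$ be the set of sums $\sum_{j=1}^ra_j(t)u_j(x)$ with real $a_j\in L^2(0,T)$ and $u_j\in H(\operatorname{curl};\omega)$. Fix an integer $s\ge2$. Let $F^s$ consist of the real $f\in H^s(0,T;L^2(\Sigma)^3)$ with $\partial_t^jf(0)=0$ for $j<s$. For $0<\alpha<1/2$ set
$$
\mathcal V_r(\alpha)=\sup_{\|f\|_{F^s}\le1}\ \inf_{z\in Z_r}\mathcal J_\alpha(f,z).
$$
Finally, let
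$$
\ell=\inf_{x\in\overline\Sigma,\ |\theta|=1}\big|\{t\in\mathbb R:x+t\theta\in\omega\}\big|,
$$
and define $\bar\ell\ge\ell$ in the same way with $\overline\omega$ in place of $\omega$.

Constants $c,C>0$ may depend on the geometry, the coefficients, $T$, $r$, and $s$. They never depend on $\alpha$, on the source or control, or on the large parameters $n$ and $N$. We write $\hat w(k)=\int e^{-ikt}w(t)\,dt$, and $\partial_t^{-1}$ denotes integration from $-\infty$. Functions given on $(0,T)$ are extended by zero to $t<0$. Auxiliary currents may start as early as $t=-1$, with zero field before they start.

For a current $J$ on the right side of Ampère's law, let $\mathcal SJ$ be the restriction of $(E,B)$ to $\mathcal O\times(0,T)$, normed as in $\mathcal J_\alpha$. The Maxwell operator generates a contraction semigroup in the energy norm. Hence $\sup_{t\le T}\|(E,B)(t)\|_{L^2}$ is bounded by a constant times the space-time $L^2$ norm of the right side, also when Faraday's law has a source. Solutions that are only distributions in time are unique, by mollification in time.

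**Free fields.** On $L^2(\mathbb R^3;\mathbb C^6)$ let $A(E,B)=(\operatorname{curl}B,-\operatorname{curl}E)$. The group $e^{tA}$ is unitary and propagates at speed at most one. The *free field* of $J$ is $\int_{-\infty}^te^{(t-\tau)A}(J(\tau),0)\,d\tau$. With $D=-i\nabla$,
$$
e^{tA}=\Pi_0+e^{-it|D|}\Pi_++e^{it|D|}\Pi_-,
$$
where the orthogonal projections $\Pi_0,\Pi_\pm$ have symbols that are polynomials in $\xi/|\xi|$. The range of $\Pi_\pm$ consists of the states
$$
\mathsf w_\pm(v)=\tfrac12\big(v,\ \pm|D|^{-1}D\times v\big),\qquad\operatorname{div}v=0 .
$$

Under Assumption 2, fix $\chi_1\in C_c^\infty(\mathbb B_{R'})$ equal to $1$ near $\overline{\mathbb B_R}$. Let $J$ be supported in $\mathbb B_R$, with free field $U_0$. Then $\chi_1U_0$ solves the system in $\Omega$ with right side $(J,0)+[\chi_1,A]U_0$. The commutator is a bounded matrix supported in $\mathbb B_{R'}\setminus\overline{\mathbb B_R}$, so

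$$
\|\mathcal SJ\|\le C\|U_0\|_{L^2((\mathbb B_{R'}\setminus\mathbb B_R)\times(-1,T))}.\tag{2}
$$

## 3 Cloaking with a single separable control

### 3.1 Equivalent controls

Let $V=H(\operatorname{curl};\Omega)$. For compact $K\subset\omega$, let $V_K$ be the closed subspace of fields supported in $K$. Let $L=\mu^{-1}\operatorname{curl}\varepsilon^{-1}\operatorname{curl}$ be the nonnegative self-adjoint operator in $L^2(\Omega)^3$, with weight $\mu$, defined by the form $(\varepsilon^{-1}\operatorname{curl}u,\operatorname{curl}v)$ on $V$. We give $V$ the equivalent norm $\|(1+L)^{1/2}\cdot\|$, so bounded functions of $L$ are bounded on $V$. Put
$$
C_t=\cos(t\sqrt L),\qquad S_t=\int_0^tC_\tau\,d\tau .
$$

**Lemma 1 (finite propagation).** *For each compact $K\subset\omega$ there are $\delta\in(0,1)$ and a compact $K'\subset\omega$ such that $C_t$ and $S_t$ map $V_K$ into $V_{K'}$ for $|t|\le\delta$.*

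*Proof.* Let $y=C_tu$, let $\varphi$ be Lipschitz, and set
$$
\mathcal W(t)=\int_\Omega e^{\varphi}\big(\mu\,\partial_ty\cdot\partial_ty+\varepsilon^{-1}\operatorname{curl}y\cdot\operatorname{curl}y\big).
$$
For $u\in D(L)$, integration by parts gives $|\mathcal W'|\le c_0\|\nabla\varphi\|_\infty\mathcal W$ with $c_0=(\varepsilon_0\mu_0)^{-1/2}$. The resulting Grönwall bound extends to $u\in V$ by density. Take $u\in V_K$ and $\varphi=\tau\operatorname{dist}(\cdot,K)$, and let $\tau\to\infty$. Then $\partial_ty$, and hence $y$, vanishes where $\operatorname{dist}(\cdot,K)>c_0|t|$. ∎

Write $z\sim\tilde z$ if $\mathcal S\operatorname{curl}z=\mathcal S\operatorname{curl}\tilde z$. The next lemma exchanges operations in time for operations in space.

**Lemma 2 (three equivalences).** *Let $K$ and $\delta$ be as in Lemma 1.*

*(a) If $u,Lu\in V_K$ and $j\ge0$, then $\dfrac{t_+^j}{j!}u\sim-\dfrac{t_+^{j+2}}{(j+2)!}Lu$.*

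*(b) Let $z\in L^2(\mathbb R;V_K)$ vanish for $t<0$, and let $\kappa\in L^1(\mathbb R)$ be even and supported in $[-\delta,\delta]$. Then $\kappa*z\sim\hat\kappa(\sqrt L)z$.*

*(c) Let $z\in H^2(-\infty,T;V_K)$ vanish for $t<0$. Then $z\sim\tilde z$ for a control $\tilde z$ of rank at most $T/\delta+2$ with $\|\tilde z\|_Z\le C\|z\|_{H^2}$.*

*Proof.* Suppose that $w$ and $g=w''+Lw$ belong to $L^2_{\rm loc}(\mathbb R;V_{K'})$ and vanish for $t<-1$. We claim that $g\sim0$. After mollifying in time, we may assume that $w$ and $Lw$ are smooth with values in $V_{K'}$. Since $\sigma=0$ in $\omega$, the pair
$$
E=-\varepsilon^{-1}\operatorname{curl}w',\qquad B=\mu Lw
$$
is the field of the current $\operatorname{curl}g$. It vanishes in $\mathcal O$, which proves the claim.

For (a), take $w=t_+^{j+2}u/(j+2)!$.

For (b), let $\Phi_\tau(t)=\mathbf 1_{|t|<\tau}S_{\tau-|t|}$. With $\boldsymbol\delta_\tau$ denoting the Dirac mass at $\tau$,
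$$
\Phi_\tau''+L\Phi_\tau=\boldsymbol\delta_\tau+\boldsymbol\delta_{-\tau}-2C_\tau\boldsymbol\delta_0 .
$$
Take $w=\int_0^\delta\kappa(\tau)\,\Phi_\tau*z\,d\tau$.

For (c), let $t_j=(2j-1)\delta$ and $I_j=(t_j-\delta,t_j+\delta)\cap(0,T)$ for $1\le j\le\lceil T/(2\delta)\rceil$. Set
$$
y_j(t)=\int_{I_j}S_{t-\tau}z''(\tau)\,d\tau,\qquad w_j(t)=\int_{I_j}(\mathbf 1_{t>\tau}-\mathbf 1_{t>t_j})S_{t-\tau}z''(\tau)\,d\tau .
$$
The second integrand vanishes unless $|t-\tau|\le\delta$, so $w_j$ takes values in $V_{K'}$. Also
$$
w_j''+Lw_j=\mathbf 1_{I_j}z''-\boldsymbol\delta_{t_j}y_j'(t_j)-\boldsymbol\delta'_{t_j}y_j(t_j).
$$
The choice $w=\partial_t^{-2}\sum_jw_j$ gives $z\sim\sum_j\big[(t-t_j)_+y_j'(t_j)+\mathbf 1_{t>t_j}y_j(t_j)\big]$. ∎

### 3.2 Reduction to one time profile

**Proposition 1 (quantitative separation).** *Let $K\subset\omega$ be compact. There are $c_*,C>0$ with the following property. For every $z\in L^2(\mathbb R;V_K)$ vanishing for $t<0$ and every even $n\ge2$, there is $u\in V_{K'}$ such that*
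$$
\|t^nu\|_Z\le C^n\|z\|,\qquad\|\mathcal S\operatorname{curl}(z-t_+^nu)\|\le C\Delta_n,
$$
*where $\|z\|=\|z\|_{L^2(\mathbb R;V)}$ and $\Delta_n=e^{-n}\|z\|+\|\hat z\|_{L^2(|k|>c_*n;V)}$.*

*Proof.* Let $\kappa$ be the filter of Lemma A.1(b), with $\delta$ from Lemma 1 and $\Lambda=3e/\delta$. Put $c_*=\min\{\Lambda,e^{-3}/T\}$. By Plancherel's theorem, $\|z-\kappa*z\|\le C\Delta_n$.

*Step 1 (an even polynomial).* Let $y$ be the part of $z(t)+z(-t)$ with frequencies $|k|\le c_*n$. It is even and takes values in $V_K$. It satisfies
$$
\|z-y\|_{L^2(0,T;V)}\le C\Delta_n,\qquad\sup_t\|y^{(j)}(t)\|_V\le C\sqrt n\,(c_*n)^j\|z\|.
$$
Let $P$ be its Taylor polynomial at $0$ of order $n-1$, which contains only even powers. Since $(c_*nT)^n/n!\le e^{-2n}$, we obtain $\|z-P\|_{L^2(0,T;V)}\le C\Delta_n$.

*Step 2 (merging the powers).* By Lemma 2(b), $\kappa*z\sim\hat\kappa(\sqrt L)z$. On $(0,T)$ the latter is within $C\Delta_n$ of $\hat\kappa(\sqrt L)P$. The coefficients of this polynomial lie in $V_{K'}$ and in the domain of every power of the local operator $L$. Repeated use of Lemma 2(a), for the set $K'$, gives $\mathbf 1_{t>0}\hat\kappa(\sqrt L)P\sim t_+^nu$ with
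$$
u=\frac1{n!}\sum_{j<n,\ j\text{ even}}(-L)^{(n-j)/2}\hat\kappa(\sqrt L)\,y^{(j)}(0).
$$
Lemma A.1(b) yields $\|u\|_V\le Cn^{3/2}(4\Lambda n)^n\|z\|/n!\le C^n\|z\|$. ∎

**Theorem 1 (density of separable controls).** *Under Assumption 1, for every $J\in L^2(\omega\times(0,T))^3$ the field $\mathcal SJ$ is a limit of fields $\mathcal S(t_+^n\operatorname{curl}u)$ with $u\in V$ compactly supported in $\omega$. In particular, for any source and any target fields, the tracking error has the same infimum over $Z_1$ as over $Z$.*

*Proof.* For fixed $z$ we have $\Delta_n\to0$. It therefore suffices to show that, for a dense set of $J$, there are $K$ and $z\in L^2(0,T;V_K)$ with $\mathcal SJ=\mathcal S\operatorname{curl}z$.

Define $\tilde L$ like $L$, with $\varepsilon$ and $\mu$ exchanged. For $v_0\in C_c^\infty(\omega)^3$ and a smooth even mollifier $\kappa$ of small support, put $v=\hat\kappa(\tilde L^{1/2})v_0$. By Lemma 1, both $v$ and $\mu^{-1}\operatorname{curl}v$ are elements of $V$ compactly supported in $\omega$. As $\kappa$ concentrates, $v\to v_0$ in $L^2$. Hence the currents $a(t)\varepsilon v$ with $a\in L^2(0,T)$ span a dense subspace.

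Put $\phi=(\partial_t^{-2}a)v$. The pair $(\phi',-\operatorname{curl}\phi)$ is supported in $\omega$ and is the field of the current $a\varepsilon v+\operatorname{curl}(\mu^{-1}\operatorname{curl}\phi)$. Thus $z=-\mu^{-1}\operatorname{curl}\phi$ has the required property for $J=a\varepsilon v$. Finite sums follow by linearity. ∎

## 4 Enclosing control regions

We next record the classical cancellation by surrounding currents in the curl form required by (1).

**Lemma 3 (unrestricted exact cloak).** *Let Assumptions 2 and 3 hold, and let $K=\operatorname{supp}\nabla\zeta$. There is a causal linear map $\mathcal E$, commuting with time translations, such that $\mathcal S(f+\operatorname{curl}\mathcal Ef)=0$. On every finite horizon it is bounded from $L^2_t(L^2(\Sigma)^3)$ to $L^2_t(V_K)$. If $f=0$ for $t<0$, then $\mathcal Ef=0$ for $t<\operatorname{dist}(\Sigma,K)$.*

*Proof.* Let $(E_f,B_f)$ be the free field of $f$, let $\Psi=\partial_t^{-2}B_f$, and define
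$$
\mathcal Ef=\nabla\zeta\times\partial_t^{-1}E_f+\operatorname{curl}(\nabla\zeta\times\Psi).
$$
Substitution shows that the field of $f+\operatorname{curl}\mathcal Ef$ is
$$
E=\zeta E_f+\nabla\zeta\times\partial_t^{-1}B_f,\qquad B=\zeta B_f-\mathcal Ef,
$$
which is supported in $\mathbb B_R$. Away from $\overline\Sigma$ we have $\Delta\Psi=B_f$ and $\partial_t^{-1}E_f=\operatorname{curl}\Psi$. Interior elliptic regularity bounds $\Psi$ in $L^2_tH^2$ near $K$, and hence bounds $\mathcal Ef$ in $L^2_tH^1$. The last assertion follows from finite propagation speed. ∎

**Theorem 2 (rank one and rank proportional to the horizon).** *Let Assumptions 1–3 hold.*

*(a) $\mathcal V_1(\alpha)\le C|\log\alpha|^{-2s}$.*

*(b) There is $\delta>0$, independent of $T$, such that for $r\ge T/\delta+2$ every $f\in F^s$ is cloaked exactly by some $z\in Z_r$ with $\|z\|_Z\le C\|f\|_{F^s}$. For such $r$, $\mathcal V_r(\alpha)\le C\alpha$.*

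*Proof.* The map $\mathcal E$ commutes with $\partial_t$, so $\mathcal Ef\in H^s(-\infty,T;V_K)$. Part (b) follows from Lemma 2(c).

For (a), let $\|f\|_{F^s}\le1$ and extend $\mathcal Ef$ boundedly to $H^s(\mathbb R;V_K)$. Then $\Delta_n\le Cn^{-s}$ in Proposition 1, so $\mathcal V_1(\alpha)\le Cn^{-2s}+\alpha C^{2n}$. Take $n$ to be an even integer close to a small multiple of $|\log\alpha|$. ∎

## 5 The rank threshold

A count along one line explains the value $2T/\ell$. The source sends a signal of duration about $T$ in each of the two directions. Each spatial profile supplies one free function on a set of length $\ell$, which must serve both directions. The time profiles are shared by all lines, so they add little freedom. We now prove both halves of this count.

### 5.1 Wave packets

Given $\rho>0$, put $\delta=\rho/200$. Fix a smooth radial probability density $\beta$ on $\mathbb R^3$ with $\|\partial_j\beta\|_{L^1}\le\delta$, supported in a ball $|\xi|\le b$. For measurable $\Gamma\subset\mathbb R^3$ and $n\ge1$, let
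$$
\psi_\Gamma=\mathbf 1_\Gamma*\beta^{*n}.
$$
This function takes values in $[0,1]$ and agrees with $\mathbf 1_\Gamma$ at distance more than $bn$ from $\partial\Gamma$. It satisfies $|\partial_j^l\psi_\Gamma|\le\delta^l$ for $l\le n$.

**Lemma 4 (exponential localization).** *Given $\rho,t_0>0$, there is $\gamma\in(0,1/4)$ with the following property. Let $|\theta|=1$, and let $\psi=\psi_\Gamma$ satisfy*

$$
\operatorname{supp}\psi\subset\big\{|\xi|\ge n/(\gamma\delta),\ \big|\xi/|\xi|-\theta\big|\le\gamma\big\}.\tag{3}
$$

*Let $\mathsf m$ be a matrix symbol that is holomorphic and bounded by $Me^n$ within complex distance $n/\delta$ of $\operatorname{supp}\psi$. Then, for $g\in L^2$ supported in $\mathbb B(x_0,\delta)$ and $|t|\le t_0$,*
$$
\big\|e^{-it|D|}(\mathsf m\psi)(D)g\big\|_{L^2(|x-x_0-t\theta|\ge\rho)}\le3Me^{-n}\|g\|_{L^2}.
$$
*The same holds for the Dirac mass at $x_0$, with $|\operatorname{supp}\psi|^{1/2}$ in place of $\|g\|_{L^2}$.*

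*Proof.* Take $x_0=0$. After translation by $t\theta$, the symbol is $p=e^{-it(|\xi|-\theta\cdot\xi)}\mathsf m\psi$. On the complex neighborhood, $\sqrt{\xi\cdot\xi}-\theta\cdot\xi$ is holomorphic with gradient $O(\gamma)$. Its imaginary part is therefore $O(\gamma n/\delta)$. For small $\gamma$, the exponential factor is at most $e^n$ there.

Cauchy's estimate, with $l!\le n^l$, and Leibniz's rule give $|\partial_j^lp|\le Me^{2n}(2\delta)^l$ for $l\le n$. By Plancherel's theorem,
$$
\|x_j^np(D)g\|\le Me^{2n}(3\delta)^n\|g\|.
$$
If $|x|\ge\rho$, then some $|x_j|\ge\rho/\sqrt3$. Since $3\sqrt3e^2/200<1/e$, the claim follows. For the Dirac mass, use $\|\partial_j^np\|_{L^2}$ directly. ∎

### 5.2 Exponential cost below the threshold

**Theorem 3 (lower bound).** *Let Assumptions 1 and 2 hold, and suppose that $r\bar\ell<2(T-2R')$. For every large $N$ there is a source $f_N$ with $\|f_N\|_{F^s}\le1$ such that*

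$$
\|\mathcal S(f_N+\mathbf 1_\omega\operatorname{curl}z)\|+e^{-cN}\|z\|_Z\ge cN^{-s}\qquad\text{for all }z\in Z_r.\tag{4}
$$

*Consequently, $\mathcal V_r(\alpha)\ge c|\log\alpha|^{-2s}$.*

*Proof.* We build a source that sends different signals through many orthogonal modes along one line. For any $r$ time profiles, we then find a free wave that detects the source and almost annihilates the control.

*Step 1 (geometry).* Put $T'=T-2R'$. The length in which a line meets $\overline\omega$ is upper semicontinuous. Hence there is a line $x_0+\mathbb R\theta$ with $x_0\in\Sigma$ for which this length is less than $2T'/r$.

Choose $\rho>0$ and $\eta\in(0,1)$ small, with $\mathbb B(x_0,2\rho)\subset\Sigma$ and $2\rho\le R'-R$. We can then find finitely many disjoint compact intervals $I_l$ and open intervals $I_l'\supset I_l$ such that

$$
\{t:\operatorname{dist}(x_0+t\theta,\omega)\le\rho\}\subset\bigcup_lI_l,\qquad(1+4\eta)\,r\sum_l|I_l'|<2T'.\tag{5}
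$$

Take $\gamma$ from Lemma 4 with $t_0=T$. Let $n=\lfloor c_1N\rfloor$ and $\lambda=\Lambda N$, where $c_1\le\eta/(2b)$ is small and $\Lambda$ is large. We call a quantity *negligible* if it is $O(e^{-cN})$.

*Step 2 (orthogonal modes).* Let $\psi=\psi_\Gamma$, where
$$
\Gamma=\Big\{\lambda-\tfrac{\eta N}2\le|\xi|\le\lambda+N+\tfrac{\eta N}2,\quad\tfrac\gamma3\le\big|\xi/|\xi|-\theta\big|\le\tfrac{2\gamma}3\Big\}.
$$
Let $\varphi$ be the azimuth of $\xi$ about $\theta$, with unit vector $e_\varphi$. Define divergence-free fields by
$$
\hat g_m(\xi)=\lambda^{-1}e^{-ix_0\cdot\xi}\,\psi(\xi)\,e^{im\varphi}e_\varphi,\qquad1\le m\le TN .
$$
For large $\Lambda$, condition (3) holds and $\operatorname{supp}\psi$ has distance at least $c\gamma\lambda$ from the axis. On the complex neighborhood of Lemma 4, $e_\varphi$ is then bounded and $|e^{i\varphi}|\le1+Cn/(\delta\gamma\lambda)$. Thus $|e^{im\varphi}|\le e^n$ there once $\Lambda$ is large, and

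$$
e^{-it|D|}g_m\ \text{ is negligible in }L^2\text{ outside }\mathbb B(x_0+t\theta,\rho),\qquad|t|\le T.\tag{6}
$$

Since $\psi$ is axisymmetric, every bounded function $\Phi$ satisfies
$$
(\Phi(|D|)g_m,g_{m'})=\delta_{mm'}\int\Phi(k)\varrho(k)\,dk .
$$
The density $\varrho\ge0$ does not depend on $m$. It is at most $C$, it is at least $c$ on $[\lambda,\lambda+N]$, and it vanishes outside $[\lambda-\eta N,\lambda+N+\eta N]$.

For complex $w\in L^2(\rho,\rho+T')$, define the free wave
$$
P_m[w](t)=\int w(\tau)\,e^{(t-\tau)A}(g_m,0)\,d\tau .
$$
Its electric part is $\int w(\tau)\cos((t-\tau)|D|)g_m\,d\tau$. At every time,

$$
(P_m[w],P_{m'}[\tilde w])=\delta_{mm'}\langle w,\tilde w\rangle_\varrho,\qquad\langle w,\tilde w\rangle_\varrho=\frac12\int_{\mathbb R}\hat w\,\overline{\hat{\tilde w}}\,\varrho(|k|)\,dk.\tag{7}
$$

At $t=T$, the centers $x_0\pm(T-\tau)\theta$ have norm at least $2R'-\rho-R\ge R'+\rho$. By Lemma 4, $P_m[w](T)$ is negligible in $\mathbb B_{R'}$ when $\|w\|_{L^2}\le C$.

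*Step 3 (the signal space).* There are $T'N/\pi+O(1)$ Fourier modes of the interval $(\rho,\rho+T')$ with frequencies in $\{\lambda\le|k|\le\lambda+N\}$. Extend them by zero. A normalized mode at distance $d$ from the edge of this band has spectral mass at most $C/(1+d)$ outside the band. On the span of these modes, the quadratic form that measures this mass therefore has trace $O(\log N)$.

Discard its eigenvectors with eigenvalue above $1/2$. We obtain a space $W$ of dimension
$$
M=T'N/\pi+O(\log N)\le TN
$$
on which $\|w\|_\varrho\asymp\|w\|_{L^2}$. Let $w_1,\dots,w_M$ be a $\varrho$-orthonormal basis of $W$.

*Step 4 (the source).* Fix a real even $\kappa_0\in C_c^\infty(-\rho,\rho)$ with integral $2$. Set
$$
F=\sum_{m=1}^Mw_m*\big(\kappa_0(t)\cos(t|D|)g_m\big),\qquad f=\mathbf 1_\Sigma(F+\overline F).
$$
The source $f$ is real, smooth in time, and supported in $0<t<T$. By (6), $F$ is negligible outside $\Sigma$.

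The time Fourier transform of $\kappa_0(t)\cos(t|D|)g_m$ is $\frac12(\hat\kappa_0(k-|D|)+\hat\kappa_0(k+|D|))g_m$. Its norm is at most $CN^s(1+|k|)^{-s}$, because $\varrho$ is bounded and supported in $[0,CN]$. The summands of $F$ are orthogonal, so

$$
\|f\|_{F^s}\le CN^{s+1/2}.\tag{8}
$$

The magnetic part of $e^{-tA}(v,0)$ is odd in $t$. Hence

$$
\int e^{-tA}(F(t),0)\,dt=\big(1+\tfrac12\hat\kappa_0(2|D|)\big)\sum_mP_m[w_m](0).\tag{9}
$$

*Step 5 (signals that the control cannot reach).* Let $z=\sum_{j\le r}a_ju_j$. We may take the $a_j$ orthonormal, so that $\sum_j\|\operatorname{curl}u_j\|^2\le\|z\|_Z^2$. Extend them by zero. Integrating $a_j$ against the electric part of $P_m[w]$ gives

$$
\int_{-T}^Tq_j[w](t)\,e^{-it|D|}g_m\,dt,\qquad q_j[w](t)=\frac12\int\big(a_j(\tau+t)+a_j(\tau-t)\big)w(\tau)\,d\tau.\tag{10}
$$

Note that $|q_j[w]|\le\|w\|_{L^2}$. Let $W_0\subset W$ be defined by the conditions
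$$
\int_{I_l}q_j[w](t)e^{-ik't}\,dt=0\quad\text{for all }j,\ l,\text{ and }k'\in\tfrac{2\pi}{|I_l'|}\mathbb Z\cap[\lambda-2\eta N,\lambda+N+2\eta N].
$$
Their number is $(1+4\eta)rN\sum_l|I_l'|/(2\pi)+O(1)$. By (5), $\dim W_0\ge cN$.

We claim that (10) is negligible in $L^2(\omega)$ for $w\in W_0$ with $\|w\|_\varrho\le1$, uniformly in the $a_j$. For the part of the integral outside $\bigcup_lI_l$, this follows from (5) and (6). On $I_l$, let $\chi$ be the cutoff of Lemma A.1(a) for $I_l\subset I_l'$. Its Fourier series gives
$$
e^{-ikt}=|I_l'|^{-1}\sum_{k'\in(2\pi/|I_l'|)\mathbb Z}\hat\chi(k-k')e^{-ik't},\qquad t\in I_l.
$$
For $k\in\operatorname{supp}\varrho$, the conditions defining $W_0$ remove every term with $|k-k'|\le\eta N$. For small $c_1$, the absolute values of the other coefficients sum to $O(e^{-n})$. The spectral theorem for $|D|$ now proves the claim.

*Step 6 (duality).* Let $Q$ be the $\varrho$-orthogonal projection of $W$ onto $W_0$. Put $P=\sum_mP_m[Qw_m]$, with electric part $P_E$. By (7), $\|P(t)\|^2=\operatorname{tr}Q\le CN$.

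The spatial spectra of $\overline F$ and $P_E$ are disjoint, and $\hat\kappa_0(2k)=O(N^{-1})$ on $\operatorname{supp}\varrho$. Therefore (7) and (9) give
$$
\int_0^T(f,P_E)\,dt=\operatorname{tr}Q+O(1),\qquad\operatorname{tr}Q\ge cN .
$$
Let $U$ be the field of $J=f+\mathbf 1_\omega\operatorname{curl}z$ in $\Omega$. Since $A$ is skew-adjoint,
$$
(\chi_1U(T),P(T))=\int_0^T(J,P_E)\,dt+\int_0^T([\chi_1,A]U,P)\,dt .
$$
By Steps 2 and 5, the left side and the contribution of the control are $O(e^{-cN}(1+\|z\|_Z))$. The commutator is supported in $\mathcal O$. Thus
$$
cN\le C\sqrt N\,\|\mathcal SJ\|+Ce^{-cN}(1+\|z\|_Z).
$$
The source does not depend on $z$, and $Z_r$ is a cone. Dividing $f$ by the bound in (8) gives (4). Finally, take $N$ to be a large multiple of $|\log\alpha|$, so that $e^{-2cN}\le\alpha$, and square (4). ∎

### 5.3 Polynomial cost above the threshold

Under Assumption 3, let $K=\operatorname{supp}\nabla\zeta$ and $d_0=\frac12\operatorname{dist}(K,\mathbb R^3\setminus\omega)$. Every half-line starting at a point where $\zeta=1$ meets $K$. In particular, $\ell>0$.

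**Theorem 4 (upper bound).** *Let Assumptions 1–3 hold, and suppose that $r\ge2T/\ell+12R/d_0+8$. For every $f$ with $\|f\|_{F^s}\le1$ and every integer $n\ge1$, there is $z\in Z_r$ with*
$$
\|\mathcal S(f+\operatorname{curl}z)\|\le Ce^{-n},\qquad\|z\|_Z\le C^n .
$$
*Consequently, $\mathcal V_r(\alpha)\le C\alpha^\vartheta$ for some $\vartheta>0$.*

*Proof.* Low frequencies are cancelled by one separable term. High frequencies are split into packets and cancelled by a fixed family of pulse trains.

*Step 1 (parameters and pulse trains).* Let $r_1=\lfloor2T/\ell\rfloor+3$. Choose $\eta\in(0,\ell/2)$ with
$$
2+\frac{2(T+\eta)}{\ell-2\eta}\le r_1 .
$$
Write $\Sigma^\rho$ for the open $\rho$-neighborhood of $\Sigma$, and $\omega_\rho=\{x:\operatorname{dist}(x,\mathbb R^3\setminus\omega)>\rho\}$. Choose $\rho<\min\{\eta,d_0/2,1\}$ so small that:

- $\zeta=1$ on $\Sigma^\rho$, and $\Sigma^\rho\cup\omega\subset\mathbb B_{R-\rho}$;
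- every line through $\Sigma^\rho$ meets $\omega_{3\rho}$ in length at least $\ell-\eta$.

The second property follows from Fatou's lemma and compactness of the set of lines through a closed ball. Put
$$
h=\rho/3,\qquad d=\lceil2R/h\rceil,\qquad k_1=\lfloor T/h\rfloor+d,\qquad I=\{2d+1,\dots,k_1\}.
$$
For $x_0\in\Sigma^\rho$ and $|\theta|=1$, let
$$
G=\{l\in\mathbb Z:x_0+lh\theta\in\omega_{2\rho}\}\subset[-d,d].
$$
Then $h|G|\ge\ell-\eta$ and $h|I|\le T$, so $r_1(|G|-1)\ge2(|I|+|G|)$.

Only finitely many sets $G$ occur. Lemma A.2 therefore provides real sequences $a_1,\dots,a_{r_1}$, supported in $\{d+1,\dots,k_1+d\}$, for which the map (12) is onto for all of them. If $I$ is empty, take $a_j=0$.

Take $\gamma$ from Lemma 4 with $t_0=2R$. Partition $\mathbb R^3$ into $\Gamma_0=\{|\xi|\le\Lambda n/2\}$ and finitely many truncated cones $\Gamma$. The directions of each cone are independent of $n$ and lie within $\gamma/2$ of a unit vector $\theta$. Fix $\Lambda\ge3e/h$ so large that $\operatorname{supp}\psi_{\Gamma_0}\subset\{|\xi|\le\Lambda n\}$ and every other $\psi_\Gamma$ satisfies (3). These functions sum to one.

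Let $\kappa$ be the filter of Lemma A.1(b) with this $\Lambda$ and support in $[-h,h]$. Extend $f$ boundedly to an element of $H^2(\mathbb R;L^2(\Sigma)^3)$ supported in $[0,T+1]$.

*Step 2 (low frequencies).* The control $\kappa*(\mathbf 1_{t<T+1}\mathcal Ef)$ cloaks $\kappa*f$ exactly up to time $T$. It vanishes for $t<0$, because $\operatorname{dist}(\Sigma,K)>h$. Its Fourier transform has norm $O(e^{-n})$ on $|k|\ge4\Lambda n$. Apply Proposition 1 with a large even multiple of $n$ as the degree. This gives $z_0\in Z_1$ with
$$
\|\mathcal S(\kappa*f+\operatorname{curl}z_0)\|\le Ce^{-n},\qquad\|z_0\|_Z\le C^n .
$$

*Step 3 (high frequencies as packets).* We cancel the free field of $(f-\kappa*f)''$ by impulses, and integrate twice at the end. To *inject* a state $U$ at time $\tau$ means to add $\mathbf 1_{t>\tau}e^{(t-\tau)A}U$ to the field.

For $0\le k\le(T+1)/h$, let $f_k=\mathbf 1_{[kh,(k+1)h)}f''$ and $\phi_k=f_k-\kappa*f_k$. Define
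$$
F_k=\int e^{(kh-t)A}(\phi_k(t),0)\,dt=\big(1-\hat\kappa(iA)\big)\int e^{(kh-t)A}(f_k(t),0)\,dt .
$$
The current $\phi_k$ is supported in $|t-kh|\le2h$. By finite propagation, $F_k$ is supported in $\overline{\Sigma^{2h}}$. For the same reason, the free field of $\phi_k$ agrees outside $\Sigma^\rho$ with the injection of $F_k$ at time $kh$.

The second formula for $F_k$ shows that $\Pi_0F_k$ and $\psi_{\Gamma_0}(D)F_k$ are $O(e^{-n})$. Partition $\overline{\Sigma^{2h}}$ into finitely many measurable sets $Q$, each inside a ball $\mathbb B(x_0,\rho/200)$ with $x_0\in\Sigma^\rho$. Then
$$
F_k=\sum_{Q,\ \Gamma\ne\Gamma_0,\ \pm}\Pi_\pm\psi_\Gamma(D)\mathbf 1_QF_k+O(e^{-n}).
$$
The number of terms is independent of $n$, so we treat one at a time. Write it as $\mathsf w_\pm(v)$, injected at time $k_0h$, with associated $x_0$, $\theta$, and $G$. Introduce the free waves
$$
W_k^\pm(t)=e^{(t-kh)A}\mathsf w_\pm(v),\qquad\text{with centers }x_0\pm(t-kh)\theta .
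$$
Whenever the center lies in $\mathbb B_R$, Lemma 4 applies. It shows that $W_k^\pm$, $|D|^{-2}W_k^\pm$, and $\nabla|D|^{-2}W_k^\pm$ are $O(e^{-n})$ in $L^2$ outside the $\rho$-ball about the center.

*Step 4 (injection by a curl).* Fix $\chi\in C_c^\infty(\omega)$ equal to $1$ on $\omega_\rho$. Let $(v_1,v_2)$ be a divergence-free state localized in the sense just described, with center in $\omega_{2\rho}$. Consider the impulsive control

$$
\boldsymbol\delta_\tau\,\chi|D|^{-2}\operatorname{curl}v_1-\boldsymbol\delta'_\tau\,\chi|D|^{-2}v_2.\tag{11}
$$

Its spatial factors are bounded in $H^1$. Outside $\omega$, the free field of its curl equals the injection at time $\tau$ of
$$
\big(\operatorname{curl}(\chi|D|^{-2}\operatorname{curl}v_1),\ \operatorname{curl}\operatorname{curl}(\chi|D|^{-2}v_2)\big)=(v_1,v_2)+O(e^{-n}).
$$

*Step 5 (cancellation).* For $l\in G$, the state
$$
(e^{-ilh|D|}v,0)=W^+_{m-l}(mh)+W^-_{m+l}(mh)
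$$
has its center in $\omega_{2\rho}$ and does not depend on $m$. Use the control
$$
\sum_{j=1}^{r_1}\Big(\sum_ma_j(m)\boldsymbol\delta_{mh}\Big)\sum_{l\in G}c_{j,l}\,\chi|D|^{-2}\operatorname{curl}e^{-ilh|D|}v .
$$
Up to $O(e^{-n})$, it injects $W_k^\pm$ at various times, with total coefficient $\sum_{j,l}c_{j,l}a_j(k\pm l)$. By Step 1 we can choose $c_{j,l}$, independently of $n$, so that every $W_k^\pm$ with $k\in I$ has total coefficient zero, the source term included.

Waves with $k>k_1$ are injected only after time $T$, and no wave with $k<0$ is injected. It remains to treat $0\le k\le2d$. The center of such a wave meets $K$ at some time in $[kh,kh+2R]$. Let $\tau$ be the next larger multiple of $d_0$. Then $0<\tau\le6R+2d_0$, and the center at time $\tau$ lies in $\omega_{2\rho}$. We use (11) at that time to make the total coefficient zero. This requires at most $12R/d_0+4$ further time profiles $\boldsymbol\delta_\tau,\boldsymbol\delta'_\tau$, drawn from one list for all terms.

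For $t\le T$, the resulting field outside $\mathbb B_R$ is
$$
\sum_{k,\pm}b_k^\pm(t)W_k^\pm(t)+O(e^{-n}),
$$
where $b_k^\pm(t)$ is the sum of the coefficients injected before $t$. If $b_k^\pm(t)\ne0$, then $t$ lies between two injection times of that wave. At both times its center is in $\mathbb B_{R-\rho}$, so by convexity the same holds at time $t$. The field is therefore $O(e^{-n})$ in $L^2(\mathbb R^3\setminus\mathbb B_R)$.

*Step 6 (conclusion).* Sum over all terms, integrate twice in time, and take real parts. The time profiles are real and common to all terms, and they have become piecewise linear or piecewise constant. We obtain a control $z_1$ of rank at most $r_1+12R/d_0+4$ with $\|z_1\|_Z\le C$. By (2),
$$
\|\mathcal S(f-\kappa*f+\operatorname{curl}z_1)\|\le Ce^{-n}.
$$
Take $z=z_0+z_1$. Then $\mathcal V_r(\alpha)\le Ce^{-2n}+\alpha C^{2n}$. Choosing $n$ close to a small multiple of $|\log\alpha|$ proves the last assertion. ∎

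### 5.4 The threshold

**Theorem 5 (rank threshold).** *Let Assumptions 1–3 hold, let $s\ge2$ be an integer, and suppose that $\bar\ell=\ell$. There is $C_0$, depending only on the geometry, such that for every $T>0$:*

*(a) if $1\le r\le2T/\ell-C_0$, then $c|\log\alpha|^{-2s}\le\mathcal V_r(\alpha)\le C|\log\alpha|^{-2s}$;*

*(b) if $r\ge2T/\ell+C_0$, then $\mathcal V_r(\alpha)\le C\alpha^\vartheta$.*

*The positive constants $c$, $C$, and $\vartheta$ may depend on $T$.*

*Proof.* Take $C_0=4R'/\ell+12R/d_0+8$. Combine Theorems 2(a), 3, and 4 with $\mathcal V_r\le\mathcal V_1$. ∎

**Remark 1.** Theorem 5 concerns the worst source in a ball, and a particular source may be much easier to cloak. The lower bound uses transverse modes, so it makes no assertion about the one-dimensional computation in [1]. We do not determine the behavior inside the window $|r-2T/\ell|<C_0$, or the best exponent $\vartheta$. For exact cloaking at bounded cost, Theorems 2(b) and 3 show that the least rank grows linearly in $T$, but they do not identify the slope.

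## 6 Examples

In each example, Assumptions 1 and 2 are understood.

### 6.1 Example 1

Let $\Sigma=\mathbb B_a$ and $\omega=\{R_1<|x|<R_2\}$ with $a<R_1$. The shortest intersection is attained on a diameter, so $\ell=\bar\ell=2(R_2-R_1)$. The threshold is $T/(R_2-R_1)+O(1)$: one waveform is needed for each light-crossing time of the shell. For several disjoint concentric shells, the denominator is their total thickness, whatever the gaps between them.

### 6.2 Example 2

Let $\Sigma=\mathbb B_a$ and $\omega=\mathbb B_{R_1}$ with $a<R_1$. The shortest chords are now tangent to $\Sigma$, and the threshold is $T/\sqrt{R_1^2-a^2}+O(1)$. It is thus not determined by the distance from the source to $\partial\omega$.

### 6.3 Example 3

Let $\omega$ consist of finitely many small balls, as in the three-dimensional experiment of [1]. Suppose that some line through $\Sigma$ misses their closures. Assumption 3 fails, and $\bar\ell=0$. By Theorem 1, a single separable control still attains the same infimal tracking error as unrestricted controls. For $T>2R'$, Theorem 3 shows that no finite rank gives a worst-case rate better than $|\log\alpha|^{-2s}$.

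## Appendix A. Auxiliary results

**Lemma A.1 (cutoffs and filters).** *Let $n\ge1$. The constants $C$ below are independent of $n$ and $\Lambda$.*

*(a) Let $I$ be a compact interval inside a bounded open interval $I'$, and let $d=\operatorname{dist}(I,\partial I')$. There is $\chi\in C_c^\infty(I')$ equal to $1$ on $I$ with*
$$
|\hat\chi(k)|\le\frac{C}{1+k^2}\min\Big\{1,\Big(\frac{3n}{d|k|}\Big)^n\Big\}.
$$

*(b) Let $\delta>0$ and $\Lambda\ge3e/\delta$. There is a smooth, real, even $\kappa$ supported in $[-\delta,\delta]$ such that*
$$
|1-\hat\kappa(k)|\le Ce^{-n}\ \text{ for }|k|\le\Lambda n,\qquad|\hat\kappa(k)|\le Ce^{-n}\ \text{ for }|k|\ge4\Lambda n,
$$
*and $|k|^j|\hat\kappa(k)|\le C(4\Lambda n)^j$ for all $k$ and $0\le j\le n$.*

*Proof.* For (a), fix a smooth function equal to $1$ within distance $d/3$ of $I$ and supported at distance less than $2d/3$ from $I$. Convolve it $n$ times with the uniform probability density on $[-d/(3n),d/(3n)]$.

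For (b), take an even $\chi$ for $I=\{0\}$ and $I'=(-\delta,\delta)$. Set $\kappa(t)=\chi(t)\sin(2\Lambda nt)/(\pi t)$. Then
$$
\hat\kappa(k)=\frac1{2\pi}\int_{|k'-k|\le2\Lambda n}\hat\chi(k')\,dk',\qquad\frac1{2\pi}\int\hat\chi=1 .
$$
Part (a) gives $|\hat\kappa|\le C$ and the first bound. For $|k|\ge4\Lambda n$, the integral involves only $|k'|\ge|k|/2$, so $|\hat\kappa(k)|\le Ce^{-n}(2\Lambda n/|k|)^n$. The other bounds follow. ∎

**Lemma A.2 (generic pulse trains).** *Let $I$ be an interval of $p\ge1$ integers. Let $G\subset[-d,d]\cap\mathbb Z$ have $q\ge2$ elements, and put $I'=I+\{-d,\dots,d\}$. Suppose that $r(q-1)\ge2(p+q)$. Then, for all $(a_1,\dots,a_r)\in(\mathbb R^{I'})^r$ outside a set of measure zero, the map*

$$
(c_{j,l})_{j\le r,\ l\in G}\longmapsto\Big(\sum_{j,l}c_{j,l}\,a_j(k+l),\ \sum_{j,l}c_{j,l}\,a_j(k-l)\Big)_{k\in I}\tag{12}
$$

*sends $\mathbb C^{rq}$ onto $\mathbb C^{2p}$.*

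*Proof.* The maximal minors are polynomials in $a$. It therefore suffices to find one complex $a$ for which the map is onto. We use an incidence count.

Identify a covector $y=(y^+,y^-)$ with a pair of Laurent polynomials with exponents in $I$. On the space of Laurent polynomials $v$ with exponents in $G$, define
$$
M_yv=v(X)\,y^+(X)+v(X^{-1})\,y^-(X).
$$
Then $y$ annihilates the range of (12) exactly when each $a_j$, viewed as the functional $X^m\mapsto a_j(m)$, annihilates the range of $M_y$. For fixed $[y]\in\mathbb P^{2p-1}$, this imposes $r\cdot\operatorname{rank}M_y$ independent linear conditions on $a$.

*Case 1 ($M_y$ is injective).* There are $rq>2p-1$ conditions, and these $[y]$ form a set of dimension at most $2p-1$.

*Case 2 ($M_y$ is not injective).* Both $y^+$ and $y^-$ are then nonzero. A nonzero kernel element $v$, together with $y^+$, determines $y^-$. These $[y]$ therefore form an algebraic set of dimension at most $(p-1)+(q-1)$.

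Comparing highest exponents in $M_yv=0$ shows that the highest and lowest exponents of $v$ have a fixed sum $e_y$. Choose a basis of the kernel with distinct highest exponents. These exponents are at least $e_y/2$, and their reflections about $e_y/2$ also belong to $G$. Hence $2\dim\ker M_y-1\le q$, and so $\operatorname{rank}M_y\ge(q-1)/2$. There are at least $r(q-1)/2>p+q-2$ conditions.

In both cases the number of conditions exceeds the dimension of the set of $[y]$. The variety of annihilating pairs $(a,[y])$ thus has dimension less than $r|I'|$. Its projection cannot cover $(\mathbb C^{I'})^r$. ∎
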